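# Gain Separation Yields Quasiconvex Lyapunov Functions and Proper Implicit Discretizations of Monotone Sliding Mode Controllers at Every Relative Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sliding mode control of a chain of $r$ integrators is studied, with sampled state measurements, a zero-order hold, and a matched disturbance with Lipschitz constant $L$. Implicit discretization is first shown not to preserve stability in general. For $r=3$, a homogeneous finite-time stabilizing feedback is constructed whose implicit discretization fails to converge for every sampling time $T$. It is then proven, for all $r$, that every monotone homogeneous feedback with discontinuous integral action admits a Lyapunov function with convex sublevel sets, provided that the integral gain exceeds $L$ and the gains are separated by a sufficiently large factor. This factor does not depend on $T$, but it is not obtained in closed form. The result yields a proper implicit discretization that converges globally in finitely many steps and keeps the output within $LT^{r+1}$, also between samples. A variant does the same under an input bound that exceeds the disturbance amplitude by a margin of order $LT$.

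## 1 Introduction

Implicit discretization, introduced to sliding mode control by Acary and Brogliato (2010), evaluates a discontinuous feedback at the next state instead of the current one. Its purpose is to remove the chattering caused by sampling. Brogliato et al. (2020) applied it to the super-twisting controller. Seeber and Andritsch (2025) found a *proper* version, whose sampled closed loop is exactly the backward Euler discretization of the perturbed continuous-time loop. They proved that it attains the best possible accuracy $LT^2$, with or without actuator saturation, and named other higher-order controllers as future work.

Their stability proof uses a Lyapunov function that is quasiconvex, i.e., that has convex sublevel sets. Such a function decreases along backward Euler steps of any length; see Efimov et al. (2017) for related conditions. Finding one is the main obstacle at higher relative degree. Zapf et al. (2026a) treat the PID-like controller at relative degree two for two gain designs, using an implicit Lyapunov function and a computer-assisted certificate. Zapf et al. (2026b) certify convex Lyapunov functions for the twisting and super-twisting algorithms, which have two states.

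At arbitrary order, Seeber (2024) gives a proper implicit discretization of the differentiator of Levant (2003). The controllers of Polyakov et al. (2015) are defined through a Lyapunov function with ellipsoidal sublevel sets, and Polyakov et al. (2023) discretize controllers of this kind. For explicit controllers of the types proposed by Ding et al. (2016) and Mercado-Uribe and Moreno (2020), no quasiconvex Lyapunov function appears to be known at general relative degree.

The present paper first shows that the obstacle is real. A finite-time stable homogeneous loop of relative degree three can lose its stability under implicit discretization, even with an exact plant model and no disturbance. The paper then removes the obstacle for all monotone homogeneous feedbacks with sufficiently separated gains. The main tool, Theorem 6.2, constructs quasiconvex Lyapunov functions for a general class of differential inclusions with separated time scales. It leads to proper implicit discretizations at every relative degree, without and with actuator saturation.

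Section 2 states the problem and the negative result. Sections 3 and 4 present the controllers and their guarantees. Section 5 derives the explicit control laws, and Section 6 contains the stability analysis. Section 7 gives an example, and Section 8 draws conclusions.

**Notation:** For $p>0$, $\lfloor y\rceil^p=|y|^p\operatorname{sign}(y)$. The set-valued sign is $\lfloor y\rceil^0$, with $\lfloor 0\rceil^0=[-1,1]$. The projection onto $[-M,M]$ is $\operatorname{sat}_M$, and $\operatorname{sat}_\infty$ is the identity. The convex hull is denoted by $\operatorname{co}$, and $[s^j]f$ is the coefficient of $s^j$ in a series $f$. The $i$-th entry of a vector $\mathbf z_k$ is $z_{i,k}$. Continuous-time solutions are understood in the sense of Filippov.

## 2 Motivation and Problem Statement

### 2.1 The Sampled Integrator Chain

Let $r\ge1$ and consider

$$\dot{\mathbf x}=\mathbf A\mathbf x+\mathbf b(u+w),\qquad\text{i.e.,}\qquad \dot x_i=x_{i+1}\quad(i=1,\dots,r),\quad x_{r+1}:=u+w. \tag{1}$$

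The samples $\mathbf x_k=\mathbf x(kT)$ are measured, and $u(t)=u_k$ on $[kT,(k+1)T)$. The unknown disturbance $w$ is Lipschitz continuous with $|\dot w|\le L$ and $|w|\le W$, where $W=\infty$ is allowed. Its mean over a sampling interval,

$$w_k=\frac1T\int_{kT}^{(k+1)T}w(\tau)\,\mathrm d\tau=\frac{x_{r,k+1}-x_{r,k}}{T}-u_k, \tag{2}$$

becomes known one step later. For $k\ge1$ and $t\in[kT,(k+1)T]$,

$$|w_k-w_{k-1}|\le LT,\qquad |w(t)-w_{k-1}|\le L\left(t-kT+\tfrac T2\right)\le\Delta:=\tfrac32LT. \tag{3}$$

The two disturbances $\pm L\max\{0,t-kT\}$ produce the same samples up to time $kT$. Their values of $x_{1,k+1}$ differ by $2LT^{r+1}/(r+1)!$. If $W\ge LT$, no causal controller can therefore guarantee an accuracy of higher order than $LT^{r+1}$.

Define $\mathbf M=(\mathbf I-T\mathbf A)^{-1}$, $\mathbf b_T=\int_0^T\mathrm e^{\mathbf A\tau}\mathbf b\,\mathrm d\tau$, and the matrix $\mathbf S$ with entries

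$$S_{ij}=T^{j-i}\,[s^{r+1-i}]\bigl(-\ln(1-s)\bigr)^{r+1-j}. \tag{4}$$

The same coefficients occur in the differentiator of Seeber (2024). Note that $(T\mathbf M\mathbf b)_i=T^{r+1-i}$. The following lemma is proven in Appendix A.1.

**Lemma 2.1.** *The matrix $\mathbf S$ is unit upper triangular with nonnegative entries, and*

$$\mathbf S\mathrm e^{\mathbf AT}=\mathbf M\mathbf S,\qquad \mathbf S\mathbf b_T=T\mathbf M\mathbf b. \tag{5}$$

### 2.2 Loss of Stability under Implicit Discretization

For $w=0$, the coordinates $\mathbf z_k=\mathbf S\mathbf x_k$ turn the sampled plant into a chain of backward Euler integrators. The implicit discretization $u_k=\kappa(\mathbf z_{k+1})$ of a feedback $u=\kappa(\mathbf x)$ then gives exactly

$$\mathbf z_{k+1}=\mathbf z_k+T\bigl(\mathbf A\mathbf z_{k+1}+\mathbf b\,\kappa(\mathbf z_{k+1})\bigr). \tag{6}$$

This recursion need not inherit stability, as proven in Appendix A.2.

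**Proposition 2.2.** *Let $r=3$. For every $C>0$, there exist $W>0$ and a feedback $\kappa:\mathbb R^3\to[-2,2]$, smooth outside the origin and with $\kappa(c^3x_1,c^2x_2,cx_3)=\kappa(\mathbf x)$ for $c>0$, such that:*

*(a) The origin of (1) with $u=\kappa(\mathbf x)$ is globally finite-time stable for all disturbances with $|w|\le W$.*

*(b) For every $T>0$, there is a nonempty open set of initial values from which (6) has exactly one solution. This solution is bounded, and $\mathbf x_k=\mathbf S^{-1}\mathbf z_k$ satisfies $x_{1,k}\ge CT^3$ for all $k$.*

By Seeber and Andritsch (2025, Lemma 6.2), this closed loop has no quasiconvex strict Lyapunov function in the sense of that lemma. A positive result must hence use more than stability and homogeneity.

### 2.3 Monotone Higher-Order Sliding Mode Controllers

Call $\sigma:\mathbb R^r\to\mathbb R$ a *shape* if it is continuous, strictly increasing in each argument, and satisfies $\sigma(c\boldsymbol\xi)=c\,\sigma(\boldsymbol\xi)$ for $c>0$. For gains $\rho_0,\dots,\rho_r>0$, let $\beta_i=\rho_i\rho_{i+1}\cdots\rho_r$ and consider

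$$u=v-\sigma(\boldsymbol\xi(\mathbf x)),\qquad \dot v\in-\rho_0\lfloor x_1\rceil^0,\qquad \xi_i(\mathbf x)=\lfloor\beta_ix_i\rceil^{\frac1{r+2-i}}. \tag{7}$$

The shape $\sigma=\sum_i\xi_i$ gives the super-twisting controller for $r=1$ and the PID-like controller for $r=2$. The shapes $\sigma=\lfloor\sum_i\lfloor\xi_i\rceil^p\rceil^{1/p}$ give discontinuous integral controllers of the type studied by Mercado-Uribe and Moreno (2020).

For given $\ell\in[0,1)$ and $\mu\ge1$, the gains are called *separated* if

$$L\le\ell\rho_0,\qquad \rho_i\ge\mu\rho_{i-1}\quad(i=1,\dots,r). \tag{8}$$

For comparison, the conditions of Seeber and Andritsch (2025) for $r=1$ read $\rho_0>L$, $\rho_1>\rho_0+L$ in this notation.

The goal is an implicit discretization of (7) that converges globally for every $T$. It should be proper in two respects:

- its closed loop is the backward Euler discretization of the continuous-time loop, with the same disturbance bounds;
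- its ultimate error is determined by the actual disturbance and not by the gains.

## 3 Implicit Control without Actuator Saturation

For $r\ge2$, a disturbance that varies within a sampling interval is no longer matched after sampling. The proposed controller splits off this small unmatched part, denoted by $\mathbf e_k$, and cancels it separately. With $\mathbf h^{\mathsf T}=[T^{-r}\ \cdots\ T^{-1}]$, let

$$e_{i,k}=\operatorname{sat}_{2^{i-1}\Delta T^{r+1-i}}\bigl((\mathbf S\mathbf x_k-\mathbf z_k)_i\bigr), \tag{9a}$$

$$\mathbf z_{k+1}=\mathbf M\bigl(\mathbf S\mathbf x_k-\mathbf e_k+T\mathbf b(\nu_k+w_{k-1})\bigr), \tag{9b}$$

$$u_k=\nu_k-\mathbf h^{\mathsf T}\mathbf e_k. \tag{9c}$$

Here $\mathbf z_0$ is arbitrary, $w_{-1}:=0$, and $w_{k-1}$ is otherwise computed from (2), an estimate going back to Su et al. (2000). The auxiliary input $\nu_k$ is obtained by evaluating (7) at the predicted state:

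$$\nu_k=v_{k+1}-\sigma(\boldsymbol\xi(\mathbf z_{k+1})),\qquad v_{k+1}\in v_k-\rho_0T\lfloor z_{1,k+1}\rceil^0. \tag{10}$$

For arbitrary measurements, (9a) ensures

$$|u_k-\nu_k|\le(2^r-1)\Delta, \tag{11}$$

so the correction vanishes as $T\to0$. To solve (9b), (10), define

$$\begin{aligned}\bar{\mathbf z}_k&=\mathbf M(\mathbf S\mathbf x_k-\mathbf e_k+T\mathbf bw_{k-1}),\qquad \nu_k^*=-\bar z_{1,k}/T^r,\\ \chi_k(\nu)&=\nu+\sigma\bigl(\boldsymbol\xi(\bar{\mathbf z}_k+\nu T\mathbf M\mathbf b)\bigr).\end{aligned} \tag{12}$$

The following two theorems are proven in Sections 5.1 and 6.2.

**Theorem 3.1.** *For every shape, all positive gains, and every $T>0$, the function $\chi_k$ is an increasing bijection of $\mathbb R$. The unique solution of (9b), (10) is given by*

$$v_{k+1}=v_k+\operatorname{sat}_{\rho_0T}\bigl(\chi_k(\nu_k^*)-v_k\bigr),\qquad \nu_k=\chi_k^{-1}(v_{k+1}). \tag{13}$$

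Each step thus requires solving at most one scalar monotone equation. If the saturation in (13) is inactive, then simply $\nu_k=\nu_k^*$.

**Theorem 3.2.** *Let $r\ge1$, $\ell\in[0,1)$, and let $\sigma$ be a shape. There exists $\mu\ge1$, depending only on $r,\ell,\sigma$, such that the following holds for all gains satisfying (8).*

*(a) The continuous-time loop (1), (7), with state $(v+w,\mathbf x)$, has a quasiconvex Lyapunov function $V$ common to all admissible disturbances. It is continuous, positive definite, and radially unbounded. Outside the origin, it is locally Lipschitz and $\dot V\le-\gamma$ holds almost everywhere, with a constant $\gamma>0$.*

*(b) For every $T>0$, every initial condition, and every disturbance with Lipschitz constant $\tilde L\le L$, there is an integer $K$ such that the sampled loop (1), (9), (10) satisfies*

$$\mathbf z_k=\mathbf 0,\qquad v_k=-w_{k-2},\qquad u_k=-w_{k-1}-\mathbf h^{\mathsf T}\mathbf S\mathbf x_k \tag{14}$$

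*for all $k\ge K$, and*

$$|x_1(t)|\le\tilde LT^{r+1},\qquad |x_i(t)|\le C_r\tilde LT^{r+2-i}\quad(i=2,\dots,r+1) \tag{15}$$

*for all $t\ge KT$. The constant $C_r$ depends only on $r$.*

**Remark 3.3.** Any integral gain $\rho_0>L$ is admissible by taking $\ell=L/\rho_0$. For a constant disturbance, (15) gives $\mathbf x=\mathbf 0$ and $u=-w$ after a finite time, so there is no discretization chattering. For $r=1$, the controller differs from that of Seeber and Andritsch (2025) during transients, but it reaches the same sliding motion. For $r\ge2$, only the order of the bound on $x_1$ is claimed to be optimal.

The dead-beat law (14) on its own would amplify measurement noise by a factor of order $T^{-r}$. The complete controller instead keeps the accuracy orders of homogeneous sliding modes (Levant, 2005), uniformly in $T$. This and an extension to relay controllers are proven in Section 6.3.

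**Proposition 3.4.** *In Theorem 3.2, let the controller receive $\mathbf x_k+\mathbf n_k$ instead of $\mathbf x_k$, where $|n_{i,k}|\le\delta^{r+2-i}$ and $\delta\ge T$. Then $|x_i(t)|\le C\delta^{r+2-i}$ holds for $i=1,\dots,r+1$ after a finite time, with $C$ depending only on $\sigma$, $\ell$, $L$, and the gains.*

**Proposition 3.5.** *For every shape $\sigma$ and $\ell\in[0,1)$, there exists $\mu\ge1$ with the following property. Let $W\le\ell\rho_r$ and $\rho_i\ge\mu\rho_{i-1}$ for $i=2,\dots,r$, and replace (10) by*

$$\nu_k\in-\rho_r\lfloor\sigma(\boldsymbol\xi)\rceil^0,\qquad \xi_i=\lfloor\beta_iz_{i,k+1}/\rho_r\rceil^{\frac1{r+1-i}}. \tag{16}$$

*Then, for every $T>0$ and every initial condition, $\nu_k$ is uniquely defined, $\mathbf z_k\to\mathbf 0$, and $\limsup_{t\to\infty}|x_1(t)|\le LT^{r+1}$.*

The laws (16) include the relay polynomial controllers of Ding et al. (2016).

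## 4 Implicit Control with Actuator Saturation

Suppose now that $|u|\le U$ is required. In view of (11), it suffices to limit $\nu_k$ to

$$\bar U=U-(2^r-1)\Delta>0.$$

Far from the origin, a saturated feedback acts like a relay. The exponents in (7) are therefore changed to those of (16) for large arguments:

$$\xi_i(\mathbf x)=\operatorname{sign}(x_i)\max\Bigl\{|\beta_ix_i|^{\frac1{r+2-i}},\ |\beta_ix_i/\bar U|^{\frac1{r+1-i}}\Bigr\}. \tag{17}$$

With this $\boldsymbol\xi$ and $|v_0|\le\bar U$, the law (10) is replaced by

$$\nu_k=\operatorname{sat}_{\bar U}\bigl(v_{k+1}-\sigma(\boldsymbol\xi(\mathbf z_{k+1}))\bigr), \tag{18a}$$

$$v_{k+1}\in\operatorname{sat}_{\bar U}\bigl(v_k-\rho_0T\lfloor z_{1,k+1}\rceil^0\bigr). \tag{18b}$$

The integrator thus stays within the actuator range, a property shared with the conditioned super-twisting controller of Seeber and Reichhartinger (2020). The case $\bar U=\infty$ is the controller of Section 3. The following theorems are proven in Sections 5.2 and 6.2.

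**Theorem 4.1.** *Define $\chi_k,\nu_k^*$ by (12) and (17). Let $v_k^*=\chi_k(\nu_k^*)$ if $|\nu_k^*|\le\bar U$, and $v_k^*=\bar U\operatorname{sign}(\nu_k^*)$ otherwise. If $|v_k|\le\bar U$, then a solution of (9b), (18) is given by*

$$v_{k+1}=\operatorname{sat}_{\bar U}\bigl(v_k+\operatorname{sat}_{\rho_0T}(v_k^*-v_k)\bigr),\qquad \nu_k=\operatorname{sat}_{\bar U}\bigl(\chi_k^{-1}(v_{k+1})\bigr). \tag{19}$$

**Theorem 4.2.** *Let $r\ge1$, $\ell\in[0,1)$, and let $\sigma$ be a shape. There exists $\mu\ge1$, depending only on $r,\ell,\sigma$, with the following property. If (8), $\bar U>0$, $W\le\ell\bar U$, and $|v_0|\le\bar U$ hold, then every solution of (1), (9), (17), (18) satisfies $|u_k|\le U$ for all $k$, and the conclusions of Theorem 3.2(b) hold.*

Since $\ell$ may be chosen close to one, suitable gains exist whenever $U>W+\frac32(2^r-1)LT$.

## 5 Derivation of Explicit Control Laws

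### 5.1 Unsaturated Control Input

*Proof of Theorem 3.1.* The entries of $T\mathbf M\mathbf b$ are positive. Hence $\chi_k$ is the sum of the identity and a continuous increasing function, so it is an increasing bijection.

By (9b), $\mathbf z_{k+1}=\bar{\mathbf z}_k+\nu_kT\mathbf M\mathbf b$ and $z_{1,k+1}=T^r(\nu_k-\nu_k^*)$. Thus (10) is equivalent to $v_{k+1}=\chi_k(\nu_k)$ together with

$$v_{k+1}\in v_k-\rho_0T\lfloor v_{k+1}-\chi_k(\nu_k^*)\rceil^0.$$

The unique solution of this inclusion is the projection of $\chi_k(\nu_k^*)$ onto $[v_k-\rho_0T,v_k+\rho_0T]$, which is (13). ∎

### 5.2 Saturated Control Input

*Proof of Theorem 4.1.* As before, $\chi_k$ is an increasing bijection. Equation (18a) reads $\nu_k=\operatorname{sat}_{\bar U}(\nu_k+v_{k+1}-\chi_k(\nu_k))$. It clearly holds if $|\chi_k^{-1}(v_{k+1})|\le\bar U$. If $\chi_k^{-1}(v_{k+1})>\bar U$, then $\nu_k=\bar U$ and $v_{k+1}>\chi_k(\nu_k)$, so it holds again. The remaining case is analogous.

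Let $v^\pm=\operatorname{sat}_{\bar U}(v_k\pm\rho_0T)$. Inclusion (18b) requires $v_{k+1}\in[v^-,v^+]$, with $v_{k+1}=v^-$ if $\nu_k>\nu_k^*$ and $v_{k+1}=v^+$ if $\nu_k<\nu_k^*$. By (19), $v_{k+1}$ is the projection of $v_k^*$ onto $[v^-,v^+]$.

Suppose that $\nu_k>\nu_k^*$. If $\nu_k^*<-\bar U$, then $v_k^*=-\bar U$. Otherwise $|\nu_k^*|\le\bar U$, and (19) forces $v_{k+1}>\chi_k(\nu_k^*)=v_k^*$. In both cases, $v_{k+1}=v^-$. The case $\nu_k<\nu_k^*$ is analogous. ∎

## 6 Stability Analysis

### 6.1 Quasiconvex Lyapunov Functions

The following definition orders the states from slow to fast. Each state is required to move toward a target that depends on the slower states, once all faster states have reached theirs.

**Definition 6.1.** A locally bounded map $\mathcal G:[0,1]\times\mathbb R^n\to2^{\mathbb R^n}$ with closed graph is *hierarchical* if there are continuous functions $\pi_i(\theta,\eta_1,\dots,\eta_{i-1})$, $i=1,\dots,n$, such that all $\mathbf g\in\mathcal G(\theta,\boldsymbol\eta)$ satisfy

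$$(\eta_i-\pi_i)\,g_i<0\quad\text{if $i$ is the largest index with }\eta_i\ne\pi_i. \tag{20}$$

A map $\mathcal F:\mathbb R^n\to2^{\mathbb R^n}$ *scales into $\mathcal G$ with bound $m\ge1$* if there are $C^1$ functions $\lambda_i(c)>0$ and $\theta(c)\in[0,1]$ of $c>0$ such that, with $\boldsymbol\Lambda_c=\operatorname{diag}(\lambda_i(c))$,

$$1\le\frac{c\lambda_i'(c)}{\lambda_i(c)}\le m,\qquad c|\theta'(c)|\le1,\qquad c\boldsymbol\Lambda_c^{-1}\mathcal F(\boldsymbol\Lambda_c\boldsymbol\eta)\subseteq\mathcal G(\theta(c),\boldsymbol\eta) \tag{21}$$

hold for all $c>0$ and $\boldsymbol\eta\in\mathbb R^n$.

A homogeneous map of degree $-1$ with weights $m_i\ge1$ scales into itself with $\lambda_i=c^{m_i}$ and $\theta=0$. The parameter $\theta$ is needed only for saturation.

**Theorem 6.2.** *For every hierarchical $\mathcal G$ and $m\ge1$, there exists $\mu\ge1$ with the following property. Let $\mathcal F$ scale into $\mathcal G$ with bound $m$, and let $\mathbf P=\operatorname{diag}(\rho_1,\dots,\rho_n)$ have positive diagonal entries with $\rho_i\ge\mu\rho_{i-1}$. Then there exist $\gamma>0$ and a continuous, positive definite, radially unbounded, quasiconvex function $V$, locally Lipschitz outside the origin, such that*

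$$V(\mathbf y-s\mathbf P\mathbf f)\ge V(\mathbf y)+\gamma\min\{s,V(\mathbf y)\} \tag{22}$$

*for all $\mathbf y\in\mathbb R^n$, $\mathbf f\in\mathcal F(\mathbf y)$, and $s\ge0$.*

*Moreover, with $c=V(\mathbf y)$, the vectors $\boldsymbol\Lambda_c^{-1}\mathbf y$, $\mathbf y\ne\mathbf 0$, form a bounded set. There is also $\delta_0>0$ such that (22) holds for every $\mathbf f\in\mathbb R^n$ for which $(\theta(c),\boldsymbol\Lambda_c^{-1}\mathbf y,c\boldsymbol\Lambda_c^{-1}\mathbf f)$ is within distance $\delta_0$ of the graph of $\mathcal G$.*

Letting $s\to0$ in (22) shows that $\dot V\le-\gamma$ holds almost everywhere along $\dot{\mathbf y}\in\mathbf P\mathcal F(\mathbf y)$ outside the origin. Taking $s=T$ shows that every solution of $\mathbf y_{k+1}\in\mathbf y_k+T\mathbf P\mathcal F(\mathbf y_{k+1})$ satisfies

$$V(\mathbf y_{k+1})\le\max\Bigl\{V(\mathbf y_k)-\gamma T,\ \frac{V(\mathbf y_k)}{1+\gamma}\Bigr\}. \tag{23}$$

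The proof borrows squared distances to slow manifolds from singular perturbation theory (Saberi and Khalil, 1984), and a domination argument common in homogeneous design (Andrieu et al., 2008). Here these terms are used only to bend the faces of a box slightly, which preserves convexity.

*Proof. Step 1: the box.* Choose $R_1,\dots,R_n>0$ successively such that $|\pi_i|<R_i/2$ whenever $|\eta_j|\le2R_j$ for all $j<i$. Replace $\lambda_i$ by $R_i\lambda_i$, and rescale $\mathcal G$ and $\pi_i$ accordingly. Then $|\pi_i|<1/2$ holds on $[0,1]\times\mathcal B$, where $\mathcal B=[-2,2]^n$. The sets

$$\mathcal C_i=\{(\theta,\boldsymbol\eta,\mathbf g):\ \boldsymbol\eta\in\mathcal B,\ |\eta_i|\ge\tfrac12,\ \mathbf g\in\mathcal G(\theta,\boldsymbol\eta)\}$$

are compact. On $\mathcal C_i$, the numbers $\eta_i$ and $\eta_i-\pi_i$ have the same nonzero sign.

*Step 2: multipliers.* Fix $i$. For $j\ge i$, let $\mathcal Z_j$ be the part of $\mathcal C_i$ on which $\eta_l=\pi_l$ for all $l>j$. It is claimed that there are $\alpha_{il}>0$ with

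$$\Psi_j:=2\eta_ig_i+\sum_{l=i+1}^{j}\alpha_{il}(\eta_l-\pi_l)g_l<0\quad\text{on }\mathcal Z_j.$$

For $j=i$, this follows from (20). Assume it for some $j<n$. By (20), the term $(\eta_{j+1}-\pi_{j+1})g_{j+1}$ is nonpositive on $\mathcal Z_{j+1}$ and vanishes there only on $\mathcal Z_j$. It is therefore bounded above by a negative constant on the compact set $\mathcal Z_{j+1}\cap\{\Psi_j\ge0\}$, which does not meet $\mathcal Z_j$. A sufficiently large $\alpha_{i,j+1}$ gives the claim for $j+1$.

Since $\mathcal Z_n=\mathcal C_i$ is compact, each $\pi_l$ can be approximated uniformly by a polynomial $\tilde\pi_l(\theta,\eta_1,\dots,\eta_{l-1})$ such that, for some $\gamma_0>0$ and all $i$,

$$2\eta_ig_i+\sum_{l>i}\alpha_{il}(\eta_l-\tilde\pi_l)g_l\le-2\gamma_0\quad\text{on }\mathcal C_i. \tag{24}$$

*Step 3: convex faces.* Define

$$\phi_l=\tfrac12(\eta_l-\tilde\pi_l)^2+C_0\sum_{j<l}\eta_j^2,\qquad H_i(\theta,\boldsymbol\eta)=\eta_i^2+\sum_{l>i}\alpha_{il}\frac{\rho_i}{\rho_l}\phi_l. \tag{25}$$

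The Hessian of $\frac12(\eta_l-\tilde\pi_l)^2$ in $\boldsymbol\eta$ is a positive semidefinite matrix minus $(\eta_l-\tilde\pi_l)\nabla^2\tilde\pi_l$. The latter term is bounded on $[0,1]\times\mathcal B$ and has nonzero entries only in the rows and columns $j<l$. For large $C_0$, all $\phi_l$ and $H_i$ are thus convex in $\boldsymbol\eta\in\mathcal B$.

None of the choices made so far depends on $\mathbf P$. Hence $H_i-\eta_i^2$ is nonnegative and $O(1/\mu)$ in the $C^1$ norm. Moreover,

$$\frac{\nabla_{\boldsymbol\eta}H_i^{\mathsf T}\mathbf P\mathbf g}{\rho_i}=2\eta_ig_i+\sum_{l>i}\alpha_{il}\Bigl[(\eta_l-\tilde\pi_l)g_l+\sum_{j<l}\frac{\rho_j}{\rho_l}\frac{\partial\phi_l}{\partial\eta_j}g_j\Bigr],$$

where the inner sums are $O(1/\mu)$ on $\mathcal C_i$. Put $J_i(c,\mathbf y)=H_i(\theta(c),\boldsymbol\eta)$ with $\boldsymbol\eta=\boldsymbol\Lambda_c^{-1}\mathbf y\in\mathcal B$. By (21),

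$$c\,\partial_cJ_i=-2\eta_i^2\,c\lambda_i'/\lambda_i+O(1/\mu).$$

Using (24), fix $\mu$, depending only on $\mathcal G$ and $m$, so large that

$$\begin{gathered}0\le H_i-\eta_i^2\le\tfrac12,\qquad \nabla_{\boldsymbol\eta}H_i^{\mathsf T}\mathbf P\mathbf g\le-\gamma_0\rho_i\ \text{ on }\mathcal C_i,\\ c\,\partial_cJ_i\le-\tfrac14\ \text{ if }|\eta_i|\ge\tfrac12.\end{gathered} \tag{26}$$

Let $C_1$ be an upper bound for all $|c\,\partial_cJ_i|$.

*Step 4: the function $V$.* Let $J=\max_iJ_i$ and $\mathbf y\ne\mathbf 0$. As $c$ increases, $\|\boldsymbol\Lambda_c^{-1}\mathbf y\|_\infty$ decreases strictly from $\infty$ to $0$. Thus $J(\cdot,\mathbf y)$ is defined on a half-line, starts at a value of at least $4$, and is eventually below $3/4$.

Wherever $J>3/4$, every maximizing index has $|\eta_i|>1/2$. By (26), $J$ then decreases in $c$ with slope at most $-1/(4c)$. Hence there is exactly one $c=:V(\mathbf y)$ with $J(c,\mathbf y)=1$, and the slope bound makes $V$ locally Lipschitz. Set $V(\mathbf 0)=0$. The sublevel sets

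$$\{V\le c\}=\boldsymbol\Lambda_c\{\boldsymbol\eta\in\mathcal B:\ H_i(\theta(c),\boldsymbol\eta)\le1\text{ for all }i\}$$

are convex. Finally, (26) gives $1/\sqrt2\le\|\boldsymbol\Lambda_{V(\mathbf y)}^{-1}\mathbf y\|_\infty\le1$. So $V$ is continuous at the origin and radially unbounded.

*Step 5: the inequality (22).* It is trivial for $\mathbf y=\mathbf 0$. Otherwise, let $c=V(\mathbf y)$, $\boldsymbol\eta=\boldsymbol\Lambda_c^{-1}\mathbf y$, $\mathbf g=c\boldsymbol\Lambda_c^{-1}\mathbf f$, and choose $i$ with $J_i(c,\mathbf y)=1$. Then $|\eta_i|\ge1/\sqrt2$ and $\|\boldsymbol\eta\|_\infty\le1$. For small $\delta_0$, any point of the graph within distance $\delta_0$ of $(\theta(c),\boldsymbol\eta,\mathbf g)$ therefore lies in $\mathcal C_i$. After decreasing $\delta_0$ if necessary, (26) and uniform continuity give

$$\nabla_{\boldsymbol\eta}H_i(\theta(c),\boldsymbol\eta)^{\mathsf T}\mathbf P\mathbf g\le-2\gamma_1,\qquad\gamma_1:=\gamma_0\rho_1/4.$$

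Let $\gamma_2=\gamma_1/C_1$, $c_s=c+\gamma_2s$, and $\boldsymbol\eta_s=\boldsymbol\Lambda_{c_s}^{-1}(\mathbf y-s\mathbf P\mathbf f)$. As $s/c\to0$, (21) implies $\boldsymbol\Lambda_{c_s}^{-1}\boldsymbol\Lambda_c\to\mathbf I$, $\theta(c_s)-\theta(c)\to0$, and $\boldsymbol\eta_s-\boldsymbol\eta\to\mathbf 0$, uniformly in $\mathbf y$ and $\mathbf f$. Consequently,

$$c\frac{\mathrm d}{\mathrm ds}J_i(c_s,\mathbf y-s\mathbf P\mathbf f)\ge-\gamma_2C_1-\nabla_{\boldsymbol\eta}H_i(\theta(c_s),\boldsymbol\eta_s)^{\mathsf T}\boldsymbol\Lambda_{c_s}^{-1}\boldsymbol\Lambda_c\mathbf P\mathbf g\ge\gamma_1-o(1).$$

Hence there is $\varepsilon\in(0,1]$, independent of $\mathbf y$ and $\mathbf f$, such that $J_i(c_s,\mathbf y-s\mathbf P\mathbf f)>1$ for $0<s\le\varepsilon c$. This means $V(\mathbf y-s\mathbf P\mathbf f)>c+\gamma_2s$. For $s>\varepsilon c$, quasiconvexity gives

$$c+\gamma_2\varepsilon c<V(\mathbf y-\varepsilon c\mathbf P\mathbf f)\le\max\{c,V(\mathbf y-s\mathbf P\mathbf f)\}.$$

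Thus (22) holds with $\gamma=\gamma_2\varepsilon$. ∎

**Remark 6.3.** The theorem is not restricted to controllers. The normalized error dynamics of the differentiator of Levant (2003) are $\dot y_i\in\rho_i(y_{i-1}-\lfloor y_n\rceil^{(i-1)/n})$ with an input $|y_0|\le\ell<1$. They satisfy (20) with $\pi_1=0$ and $\pi_i=\lfloor y_{i-1}\rceil^{i/(i-1)}$.

### 6.2 The Sampled Closed Loop

Three lemmas connect Theorem 6.2 to the controllers. They are proven in Appendices A.3 to A.5. The first one shows that (9) removes the unmatched part of the disturbance exactly.

**Lemma 6.4.** *The matrix $\mathbf N=\mathbf M(\mathbf I-T\mathbf b\mathbf h^{\mathsf T})$ has entries $N_{ij}=-T^{j-i}$ for $j<i$ and zero otherwise. For $k\ge1$, the plant satisfies*

$$\mathbf S\mathbf x_{k+1}=\mathbf M\bigl(\mathbf S\mathbf x_k+T\mathbf b(u_k+w_{k-1})\bigr)+\mathbf d_k,\qquad|d_{i,k}|\le\Delta T^{r+1-i}. \tag{27}$$

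*Under (9), with any sequence $(\nu_k)$, all $k\ge2$ satisfy $\mathbf e_k=\mathbf S\mathbf x_k-\mathbf z_k$ and*

$$\mathbf z_{k+1}=\mathbf z_k+T\bigl(\mathbf A\mathbf z_{k+1}+\mathbf b(\nu_k+w_{k-1})\bigr). \tag{28}$$

For $\bar U\in(0,\infty]$ and $\mathbf y=(y_0,\dots,y_r)$, let $\boldsymbol\xi$ be given by (17) with $y_i$ in place of $\beta_ix_i$. Let $\mathcal F(\mathbf y)$ consist of all $(f_0,\dots,f_r)$ with

$$\begin{aligned}f_0&\in-\operatorname{co}\bigl(\lfloor y_0\rceil^0\cup\lfloor y_1\rceil^0\bigr)+[-\ell,\ell],\\ f_i&=y_{i+1}\qquad(1\le i<r),\\ f_r&\in[1-\ell,2]\cdot\operatorname{sat}_{\bar U}\bigl(y_0-\sigma(\boldsymbol\xi)\bigr).\end{aligned} \tag{29}$$

**Lemma 6.5.** *There is a hierarchical map $\mathcal G$, depending only on $r,\ell,\sigma$, into which (29) scales with bound $r+1$ for every $\bar U\in(0,\infty]$. For $\bar U=\infty$, one may take $\theta=0$, $\lambda_0=c$, and $\lambda_i=c^{r+2-i}$ for $i\ge1$.*

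**Lemma 6.6.** *Let $w$ have Lipschitz constant $\tilde L$. Suppose that $|u_k+w_{k-1}+\mathbf h^{\mathsf T}\mathbf S\mathbf x_k|\le\varepsilon$ for all $k\ge K\ge1$. Then, for $t\ge(K+r)T$,*

$$|x_1(t)|\le T^r(\tilde LT+\varepsilon),\qquad|x_i(t)|\le C_rT^{r+1-i}(\tilde LT+\varepsilon)\quad(i=2,\dots,r+1).$$

*Proof of Theorems 3.2 and 4.2.* Both theorems are treated together, with $\bar U=\infty$ for the former. Take $\mu$ and $V$ from Lemma 6.5 and Theorem 6.2, with $\mathbf P=\operatorname{diag}(\rho_0,\dots,\rho_r)$. In continuous time, $\mathbf y=(v+w,\beta_1x_1,\dots,\beta_rx_r)$ satisfies $\dot{\mathbf y}\in\mathbf P\mathcal F(\mathbf y)$, which proves Theorem 3.2(a). The bound $|u_k|\le U$ follows from (11) and (18a).

In discrete time, let $q_k=v_k+w_{k-2}$ and $\mathbf y_k=(q_k,\beta_1z_{1,k},\dots,\beta_rz_{r,k})$. For $k\ge2$, write $\mathbf y_{k+1}=\mathbf y_k+T\mathbf P\mathbf f$. It will be shown that $\mathbf f\in\mathcal F(\mathbf y_{k+1})$.

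By (28), $f_i=y_{i+1,k+1}$ for $1\le i<r$, and $f_r=\nu_k+w_{k-1}$. The latter is the projection of $q_{k+1}-\sigma(\boldsymbol\xi(\mathbf z_{k+1}))$ onto $[w_{k-1}-\bar U,w_{k-1}+\bar U]$. For finite $\bar U$, this interval contains $[-(1-\ell)\bar U,(1-\ell)\bar U]$ and lies in $[-2\bar U,2\bar U]$. So $f_r$ satisfies (29).

If the saturation in (18b) is inactive, then $f_0$ satisfies (29) by (3) and (8). If it is active at $+\bar U$, then $z_{1,k+1}\le0$ and $q_{k+1}>0$. The convex hull in (29) then equals $[-1,1]$, and $|v_{k+1}-v_k|\le\rho_0T$ gives the claim. The case $-\bar U$ is analogous.

Now (23) yields $\mathbf y_k\to\mathbf 0$. For all large $k$, therefore, $|v_{k+1}|<\bar U$ and $|q_{k+1}-q_k|<(\rho_0-L)T$. These inequalities force $z_{1,k+1}=0$, because otherwise $|v_{k+1}-v_k|=\rho_0T$.

By (28), $z_{2,k},\dots,z_{r,k}$ and $\nu_k+w_{k-1}$ then vanish successively after finitely many steps. Since $\nu_k=v_{k+1}$ when $\mathbf z_{k+1}=\mathbf 0$, this proves (14). Lemma 6.6 with $\varepsilon=0$ gives (15) after $r$ further steps. ∎

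### 6.3 Measurement Noise and Relay Control

*Proof of Proposition 3.4.* Let $w_k$ denote the true means, and now put

$$\mathbf y_k=\bigl(v_k+w_{k-2},\ \beta_1(\mathbf S\mathbf x_k)_1,\ \dots,\ \beta_r(\mathbf S\mathbf x_k)_r\bigr).$$

For $k\ge2$, (9) and (27) give

$$\mathbf S\mathbf x_{k+1}-\mathbf z_{k+1}=\mathbf N\mathbf e_k+\mathbf d_k-\mathbf M\bigl(\mathbf S\mathbf n_k+\mathbf b(n_{r,k}-n_{r,k-1})\bigr).$$

The $i$-th entry is $O(\delta^{r+2-i})$, by (9a) and the structure of $\mathbf M,\mathbf N,\mathbf S$. By (27) and (11), the $i$-th entries of $\mathbf S(\mathbf x_{k+1}-\mathbf x_k)/T$ and $\mathbf A\mathbf S\mathbf x_{k+1}+\mathbf b(\nu_k+w_{k-1})$ differ by $O(T^{r+1-i})$.

Write $\mathbf y_{k+1}=\mathbf y_k+T\mathbf P\mathbf f$, and suppose that $c=V(\mathbf y_{k+1})\ge\delta$. Then the triple $(0,\boldsymbol\Lambda_c^{-1}\mathbf y_{k+1},c\boldsymbol\Lambda_c^{-1}\mathbf f)$ is within $O(\delta/c)$ of the point on the graph of $\mathcal G$ obtained by evaluating (10) at $\mathbf z_{k+1}$. By Theorem 6.2, (23) thus holds whenever $V(\mathbf y_{k+1})\ge C'\delta$, with $C'$ independent of $T$ and $\delta$.

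Hence $V(\mathbf y_k)\le C'\delta$ after finitely many steps. This gives $x_{i,k}=O(\delta^{r+2-i})$ and, by (10), (11), and (3), $u+w=O(\delta)$. Integrating (1) extends the bounds to all times. ∎

*Proof of Proposition 3.5.* The argument of the sign in (16) is a continuous, strictly increasing function of $\nu_k$, so (16) has a unique solution. By (28), the variables $y_i=\beta_iz_i/\rho_r$ follow the backward Euler discretization of

$$\dot y_i=\rho_iy_{i+1}\quad(i<r),\qquad\dot y_r\in\rho_r\bigl(-\lfloor\sigma(\boldsymbol\xi)\rceil^0+[-\ell,\ell]\bigr).$$

This inclusion is homogeneous of degree $-1$ with weights $r,\dots,1$. As in Appendix A.4, it satisfies (20), with $\pi_i$ the zero of $\sigma(\xi_1,\dots,\xi_i,0,\dots,0)$ as a function of $y_i$. Thus (23) gives $\mathbf z_k\to\mathbf 0$, and (28) gives $\nu_k+w_{k-1}\to0$. Lemma 6.6 then applies with every $\varepsilon>0$. ∎

## 7 Example

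For $r=3$ and $\sigma=\xi_1+\xi_2+\xi_3$, the controller (7) is

$$u=v-\lfloor\rho_1\rho_2\rho_3x_1\rceil^{\frac14}-\lfloor\rho_2\rho_3x_2\rceil^{\frac13}-\lfloor\rho_3x_3\rceil^{\frac12},\qquad\dot v\in-\rho_0\lfloor x_1\rceil^0.$$

Its discretization uses

$$\mathbf S=\begin{bmatrix}1&T&T^2/3\\0&1&T/2\\0&0&1\end{bmatrix},$$

and the levels in (9a) are $\frac32LT^4$, $3LT^3$, and $6LT^2$. For separated gains, the input eventually equals

$$u_k=-w_{k-1}-\frac{x_{1,k}}{T^3}-\frac{2x_{2,k}}{T^2}-\frac{11x_{3,k}}{6T}.$$

Appendix A.5 then gives $|x_1(t)|\le\bigl(\frac{611}{720}+\frac7{5760}\bigr)LT^4<0.85\,LT^4$. The saturated variant achieves the same bound whenever $U>W+10.5\,LT$, with correspondingly separated gains.

## 8 Conclusion

Stability of a homogeneous sliding mode controller does not imply stability of its implicit discretization. For monotone controllers with separated gains, however, quasiconvex Lyapunov functions exist at every relative degree. They yield proper implicit discretizations with global convergence and accuracy $LT^{r+1}$, also under actuator saturation.

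The controllers require state measurements and a known control coefficient. The factor $\mu$ comes from a compactness argument and may be large, so the results do not replace the specific gain designs known for $r\le2$. It remains open how small $\mu$ can be, and whether a controller of the form (7) with stabilizing but unseparated gains can lose stability as in Proposition 2.2.

## Appendix A: Proofs

### A.1 Proof of Lemma 2.1

The series $-\ln(1-s)=s+s^2/2+\cdots$ has nonnegative coefficients, which gives the stated structure of $\mathbf S$. For (5), scaling $x_i$ by $T^{r+1-i}$ reduces the claim to $T=1$.

Identify $\mathbf x$ with $\sum_jx_jp^{r+1-j}$ modulo $p^{r+1}$. Then $\mathbf A$ is multiplication by $p$, while $\mathbf b$ and $\mathbf b_T$ correspond to $p$ and $\mathrm e^p-1$. The matrix $\mathbf S$ performs the substitution $p=-\ln(1-s)$. The identities (5) thus read $\mathrm e^p=1/(1-s)$ and $\mathrm e^p-1=s/(1-s)$. ∎

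### A.2 Proof of Proposition 2.2

The construction perturbs a loop whose motions are all periodic. The numerical damping of the implicit step then balances the perturbation away from the origin. The proof uses first-order averaging (Sanders et al., 2007) and an implicitly defined radius as in Polyakov et al. (2015).

*Coordinates.* For $\mathbf z\ne\mathbf 0$ and $R>0$, let

$$\mathbf a=\Bigl(\frac{z_1}{R^3}+\frac{z_3}{R},\ \frac{z_2}{R^2},\ \frac{z_3}{R}\Bigr),\qquad Q=2a_1^2+2a_2^2+(a_1-a_3)^2>0.$$

Since $R\,\partial_R\|\mathbf a\|^2=-2Q$, the condition $\|\mathbf a\|=1$ defines a smooth function $R(\mathbf z)$. This yields coordinates $(R,\mathbf a)$ with $\mathbf a$ on the unit sphere. A velocity $\dot{\mathbf z}$, written as $\mathbf p=(\dot z_1/R^2+\dot z_3,\ \dot z_2/R,\ \dot z_3)$, induces

$$\dot R=\mathbf a^{\mathsf T}\mathbf p/Q,\qquad R\dot{\mathbf a}=\mathbf p-(3a_1-2a_3,\ 2a_2,\ a_3)\,\dot R. \tag{A.1}$$

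Take $\kappa(\mathbf 0)=0$ and otherwise

$$\kappa=-a_2+\varepsilon Q\psi,\qquad\psi=\psi_0(a_1)+\psi_1(a_1)a_3,$$

with smooth $\psi_0,\psi_1$ to be chosen. For small $\varepsilon>0$, $|\kappa|\le2$. Write the closed-loop vector field as $\mathbf F_0+\varepsilon\mathbf F_1$, and let $\mathbf F_2=\mathbf F_0'\mathbf F_0$.

For $\mathbf F_0$, one has $\mathbf p=(0,a_3,-a_2)$. Its flow $\varphi_t$ thus fixes $R$ and $a_1$ and rotates $(a_2,a_3)$ with period $2\pi R$. The fields $\mathbf F_1$ and $\mathbf F_2$ correspond to $\mathbf p=Q\psi\,(1,0,1)$ and $\mathbf p=-(0,a_2,a_3)/R$.

Denote the mean of a smooth function $h$ over this rotation by $\langle h\rangle$. Integration by parts shows that

$$\tilde h=\frac1{2\pi R}\int_0^{2\pi R}t\,(h\circ\varphi_t)\,\mathrm dt\quad\text{satisfies}\quad\nabla\tilde h^{\mathsf T}\mathbf F_0=h-\langle h\rangle. \tag{A.2}$$

*Averaged dynamics.* Let $\varrho=1-a_1^2$. Along $\mathbf F_1$, (A.1) gives $\dot R=\psi(a_1+a_3)$ and $R\dot a_1=\psi(2a_2^2+3a_3^2-3a_1a_3)$. Their means are $f_1$ and $\varrho g_1$, where

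$$f_1=a_1\psi_0+\tfrac12\varrho\psi_1,\qquad g_1=\tfrac52\psi_0-\tfrac32a_1\psi_1.$$

This linear system has determinant $-\frac32a_1^2-\frac54\varrho<0$. Any smooth functions $f_1,g_1$ on $[-1,1]$ can therefore be realized.

Along $\mathbf F_2$, the corresponding means are $-f_2/R$ and $\varrho g_2/R$, with $f_2=\varrho\langle1/Q\rangle$ and $g_2=\langle(3a_1-2a_3)/Q\rangle$. At $a_1=4/5$, one has $|a_3|\le3/5$ and hence $g_2>0$. The averaged dynamics of $\mathbf F_1+\mathbf F_2$ are

$$\dot R=f_1-f_2/R,\qquad R\dot a_1=\varrho\,(g_1+g_2/R). \tag{A.3}$$

Require $f_1=f_2$ and $g_1=-g_2<0$ at $a_1=4/5$. Then $(R,a_1)=(1,4/5)$ is an equilibrium of (A.3) with Jacobian

$$\begin{bmatrix}f_2&f_1'-f_2'\\-\varrho g_2&\varrho(g_1'+g_2')\end{bmatrix}.$$

Choose $g_1'(4/5)$ so negative that the trace is negative, and then $f_1'(4/5)$ so large that the determinant is positive. Complete $f_1,g_1$ smoothly such that $f_1<0$ at $a_1\in\{-1,0,1\}$ and $a_1g_1<0$ for $a_1\ne0$.

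*Item (a).* Let $H=\ln R+\lambda a_1^2$ and $h=\nabla H^{\mathsf T}\mathbf F_1$. For large $\lambda$, the function $R\langle h\rangle=f_1+2\lambda\varrho a_1g_1$ is negative on $[-1,1]$. The function $\tilde h$ depends only on $\mathbf a$. Along the perturbed loop, (A.2) gives

$$R\,\frac{\mathrm d}{\mathrm dt}(H-\varepsilon\tilde h)=\varepsilon R\langle h\rangle+O(\varepsilon^2+W),$$

uniformly on the sphere. For small $\varepsilon$ and $W=\varepsilon^2$, the function $\exp(H-\varepsilon\tilde h)$ is comparable to $R$, and its derivative is bounded above by a negative constant. This proves (a).

*Item (b).* By homogeneity, it suffices to consider $T=2\varepsilon$. Let $H$ now be a positive definite quadratic form in $(R-1,a_1-4/5)$ that is a strict Lyapunov function of the linearization of (A.3). Let $h=\nabla H^{\mathsf T}(\mathbf F_1+\mathbf F_2)$. For small $\delta>0$, the set $\{H\le4\delta\}$ is compact in $\mathbb R^3\setminus\{\mathbf 0\}$. On this set, $\langle h\rangle<0$ where $H>0$, and $z_1=R^3(a_1-a_3)\ge1/10$.

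Suppose that $H(\mathbf z_k)\le3\delta$. Since $\kappa$ is bounded, every solution of (6) has $\mathbf z_{k+1}=\mathbf z_k+O(\varepsilon)$. For small $\varepsilon$, the contraction principle then gives exactly one solution.

Differentiating $\nabla H^{\mathsf T}\mathbf F_0=0$ along $\mathbf F_0$ gives $\mathbf F_0^{\mathsf T}\nabla^2H\,\mathbf F_0=-\nabla H^{\mathsf T}\mathbf F_2$. With $\hat H=H-\varepsilon\tilde h$, Taylor expansion at $\mathbf z_{k+1}$ and (A.2) therefore yield

$$\begin{aligned}\hat H(\mathbf z_{k+1})-\hat H(\mathbf z_k)&=T\varepsilon\bigl(\nabla H^{\mathsf T}\mathbf F_1-h+\langle h\rangle\bigr)+\tfrac{T^2}{2}\nabla H^{\mathsf T}\mathbf F_2+O(\varepsilon^3)\\&=2\varepsilon^2\langle h\rangle+O(\varepsilon^3).\end{aligned}$$

For small $\varepsilon$, this is negative whenever $H(\mathbf z_{k+1})\ge\delta$. Since $\hat H=H+O(\varepsilon)$, the nonempty open set $\{H<3\delta,\ \hat H<2\delta\}$ is forward invariant. On this set, $\mathbf S=\mathbf I+O(\varepsilon)$ gives $x_{1,k}\ge1/20=T^3/(160\varepsilon^3)$. This exceeds $CT^3$ for small $\varepsilon$. ∎

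### A.3 Proof of Lemma 6.4

Let $\mathbf e'=\mathbf N\mathbf e$. The first row of $\mathbf M$ is $T^r\mathbf h^{\mathsf T}$, and $T\mathbf h^{\mathsf T}\mathbf b=1$, so $e_1'=0$. Multiplying by $\mathbf I-T\mathbf A$ gives $e_i'-Te_{i+1}'=e_i$ for $i<r$. Hence $e_i'=-\sum_{j<i}T^{j-i}e_j$.

By (5), equation (27) holds with

$$\mathbf d_k=\int_0^T\mathbf S\mathrm e^{\mathbf A\tau}\mathbf b\,\bigl(w((k+1)T-\tau)-w_{k-1}\bigr)\,\mathrm d\tau.$$

The vector $\mathbf S\mathrm e^{\mathbf A\tau}\mathbf b$ is nonnegative, so (3) gives $|d_{i,k}|\le\Delta(\mathbf S\mathbf b_T)_i=\Delta T^{r+1-i}$.

Subtracting (9b) from (27) yields $\mathbf S\mathbf x_{k+1}-\mathbf z_{k+1}=\mathbf N\mathbf e_k+\mathbf d_k$ for $k\ge1$. By (9a), the $i$-th entry is bounded by

$$\Delta T^{r+1-i}\Bigl(1+\sum_{j<i}2^{j-1}\Bigr)=2^{i-1}\Delta T^{r+1-i}.$$

The saturation in (9a) is thus inactive for $k\ge2$, and (9b) becomes (28). ∎

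### A.4 Proof of Lemma 6.5

Let $\theta(c)=c/(c+\bar U)$, $\lambda_0=c$, and $\lambda_i=(1-\theta)c^{r+2-i}$ for $i\ge1$. Then $c\theta'=\theta(1-\theta)$, and $c\lambda_i'/\lambda_i=r+2-i-\theta\in[1,r+1]$ for $i\ge1$.

Since $(1-\theta)c/\bar U=\theta$, substituting $\mathbf y=\boldsymbol\Lambda_c\boldsymbol\eta$ gives $\xi_i=c\hat\xi_i$ with

$$\hat\xi_i=\operatorname{sign}(\eta_i)\max\Bigl\{|(1-\theta)\eta_i|^{\frac1{r+2-i}},\ |\theta\eta_i|^{\frac1{r+1-i}}\Bigr\}.$$

This function is continuous on $[0,1]\times\mathbb R$ and is an increasing bijection in $\eta_i$. Put

$$s_0=\eta_0,\qquad s_i=\sigma(\hat\xi_1,\dots,\hat\xi_i,0,\dots,0)-\eta_0\quad(i\ge1).$$

Define $\Sigma_\theta(s)=s/\max\{1-\theta,\theta|s|\}$ for $(\theta,s)\ne(1,0)$, and $\Sigma_1(0)=[-1,1]$. Let $\mathcal G(\theta,\boldsymbol\eta)$ consist of all $\mathbf g$ with

$$\begin{gathered}g_0\in-\operatorname{co}\bigl(\lfloor\eta_0\rceil^0\cup\lfloor\eta_1\rceil^0\bigr)+[-\ell,\ell],\\ g_i=\eta_{i+1}\quad(1\le i<r),\qquad g_r\in-[1-\ell,2]\cdot\Sigma_\theta(s_r).\end{gathered}$$

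This map is locally bounded and has a closed graph. It satisfies (21), because $\operatorname{sat}_{\bar U}(cs)=(1-\theta)c\,\Sigma_\theta(s)$.

Each $s_i$ is continuous and strictly increasing in $\eta_i$. It tends to $\pm\infty$ as $\eta_i\to\pm\infty$, by homogeneity and continuity of $\sigma$. Hence it has a unique zero $\eta_i=\pi_i$, which depends continuously on $\theta$ and the preceding variables. The signs of $s_i$ and $\eta_i-\pi_i$ agree.

Let $i$ be the largest index with $s_i\ne0$.

- If $i=r$, then $s_rg_r<0$ by the definition of $\mathcal G$.
- If $1\le i<r$, then $s_{i+1}=0$. Since $s_{i+1}$ equals $s_i$ at $\eta_{i+1}=0$ and increases in $\eta_{i+1}$, it follows that $s_ig_i=s_i\eta_{i+1}<0$.
- If $i=0$, then $s_1=0$, so $\eta_0$ and $\eta_1$ have the same sign. Thus $s_0g_0\le-(1-\ell)|\eta_0|<0$.

This proves (20). ∎

### A.5 Proof of Lemma 6.6

By scaling, assume $T=1$. For $k\ge K$ and $t\in[k,k+1)$,

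$$x_1^{(r)}(t)=\omega(t)-\mathbf h^{\mathsf T}\mathbf S\mathbf x_k,\qquad|\omega(t)|\le\tilde L\bigl(\tfrac12+\{t\}\bigr)+\varepsilon, \tag{A.4}$$

by (3), where $\{t\}$ is the fractional part. For $\omega=0$, one has $\mathbf S\mathbf x_{k+1}=\mathbf N\mathbf S\mathbf x_k$ with $\mathbf N^r=\mathbf 0$. For $t\ge K+r$, each $x_i(t)$ thus depends linearly on $\omega$ over the last $r+1$ time units only. This gives the bounds with $C_r$.

In particular, $x_1(t)=\int E(t,\tau)\omega(\tau)\,\mathrm d\tau$, where $E(\cdot,\tau)$ is the response to an impulse at time $\tau$. This kernel is nonnegative. To see this, let $\tau\in(0,1)$, which suffices by periodicity. The $(r-1)$-th derivative of $E(\cdot,\tau)$ equals $1$ on $(\tau,1]$, is continuous and piecewise linear afterwards with knots $1,\dots,r+1$, and vanishes from $r+1$ on. It therefore changes sign at most $r-1$ times.

Differentiating a nonzero, compactly supported, absolutely continuous function adds at least one sign change. Hence $E(\cdot,\tau)$ has none. It is positive just after $\tau$, so $E\ge0$.

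The response of (A.4) to $\omega=1$ is the equilibrium $x_1=1$. It remains to show that the periodic response $X$ to $\omega=\frac12+\{t\}$ is at most $1$. With the Bernoulli polynomials $B_j$,

$$X(t)=X_0+\frac{B_{r+1}(\{t\})}{(r+1)!},$$

where $X_0$ is fixed by the condition $\mathbf h^{\mathsf T}\mathbf S\mathbf x_k=1$. In the identification of Appendix A.1, the sampled state of $X$ is

$$X_0p^r+\frac1{1-\mathrm e^{-p}}-\frac1p-\frac12\pmod{p^{r+1}}.$$

The functional $\mathbf h^{\mathsf T}\mathbf S$ substitutes $p=-\ln(1-s)$ and sums the coefficients up to $s^r$. Therefore

$$1=X_0+[s^r]\frac1{1-s}\Bigl(\frac1s+\frac1{\ln(1-s)}-\frac12\Bigr)=X_0+\frac12-I_{r+1},$$

where

$$I_j=[s^j]\frac{-s}{(1-s)\ln(1-s)}=[s^j]\int_0^1(1-s)^{-\tau}\,\mathrm d\tau=\int_0^1\frac{\tau(\tau+1)\cdots(\tau+j-1)}{j!}\,\mathrm d\tau.$$

These numbers decrease in $j$, and $I_2=5/12$. Hence $X_0\le11/12$. The Fourier series of $B_j$ gives $|B_j|/j!\le2\zeta(j)/(2\pi)^j\le1/12$ on $[0,1]$ for $j\ge2$. Thus $X\le1$. ∎

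## References

Acary, V., Brogliato, B. (2010). Implicit Euler numerical scheme and chattering-free implementation of sliding mode systems. *Systems & Control Letters* 59.

Andrieu, V., Praly, L., Astolfi, A. (2008). Homogeneous approximation, recursive observer design, and output feedback. *SIAM Journal on Control and Optimization* 47.

Brogliato, B., Polyakov, A., Efimov, D. (2020). The implicit discretization of the super-twisting sliding-mode control algorithm. *IEEE Transactions on Automatic Control* 65.

Ding, S., Levant, A., Li, S. (2016). Simple homogeneous sliding-mode controller. *Automatica* 67.

Efimov, D., Polyakov, A., Levant, A., Perruquetti, W. (2017). Realization and discretization of asymptotically stable homogeneous systems. *IEEE Transactions on Automatic Control* 62.

Levant, A. (2003). Higher-order sliding modes, differentiation and output-feedback control. *International Journal of Control* 76.

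Levant, A. (2005). Homogeneity approach to high-order sliding mode design. *Automatica* 41.

Mercado-Uribe, Á., Moreno, J. A. (2020). Discontinuous integral action for arbitrary relative degree in sliding-mode control. *Automatica* 118.

Polyakov, A., Efimov, D., Perruquetti, W. (2015). Finite-time and fixed-time stabilization: Implicit Lyapunov function approach. *Automatica* 51.

Polyakov, A., Efimov, D., Ping, X. (2023). Consistent discretization of homogeneous finite/fixed-time controllers for LTI systems. *Automatica* 155. See also arXiv:2207.03235.

Saberi, A., Khalil, H. (1984). Quadratic-type Lyapunov functions for singularly perturbed systems. *IEEE Transactions on Automatic Control* 29.

Sanders, J. A., Verhulst, F., Murdock, J. (2007). *Averaging Methods in Nonlinear Dynamical Systems*, 2nd ed. Springer.

Seeber, R. (2024). Proper implicit discretization of arbitrary-order robust exact differentiators. arXiv:2404.02770.

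Seeber, R., Andritsch, B. (2025). Proper implicit discretization of the super-twisting controller—without and with actuator saturation. *Automatica* 173, 112027. arXiv:2406.16094.

Seeber, R., Reichhartinger, M. (2020). Conditioned super-twisting algorithm for systems with saturated control action. *Automatica* 116.

Su, W.-C., Drakunov, S. V., Özgüner, Ü. (2000). An $O(T^2)$ boundary layer in sliding mode for sampled-data systems. *IEEE Transactions on Automatic Control* 45.

Zapf, M., Andritsch, B., Fridman, L., Horn, M. (2026a). Implicit discretization of PID-like sliding-mode control with third-order output accuracy. arXiv:2611.17863.

Zapf, M., Moreno, J. A., Horn, M. (2026b). Automatic discovery and exact certification of Lyapunov functions for homogeneous sliding-mode algorithms. arXiv:2612.02656.
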